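# Learned Kernel Weights Condense the Data and Gain Half a Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted kernel density classifiers attach a nonnegative weight to every data point, and these weights also parameterize the discriminative similarity used in clustering and semi-supervised learning. We determine what is gained by learning the weights from the integrated squared error, for the Gaussian kernel of bandwidth $h$ in every dimension $d$. First, the learned weights are sparse, although no sparsity penalty is used. Under mild conditions the number of nonzero weights has exact order $(\log n)^{d/2}h^{-d}$. Second, the best worst-case error over class densities of Hölder smoothness $\beta$ has exact order $((\log n)^{d/2}/n)^{2s/(2s+d)}$, where $s=\min\{\beta,5/2\}$. Uniform weights exploit only two derivatives, so learning the weights gains exactly half a derivative. As applications, at fixed bandwidth the discriminative similarity is carried by polylogarithmically many points per class, and exemplar-based maximum likelihood selects polylogarithmically many centers.

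## 1 Introduction

A kernel density classifier compares weighted sums of kernels centered at the points of each class. Girolami and He (2003) proposed learning the weights of a kernel density estimator by minimizing an estimate of the integrated squared error (ISE), and Kim and Scott (2010) extended the method to classification. Yang et al. (2017) showed that an ISE bound and a margin bound for the weighted classifier induce pairwise similarities of the same form. They used this discriminative similarity for clustering and semi-supervised learning; see also Yang and Li (2022).

Two expectations motivate this line of work. Learned weights should be more accurate than uniform weights, and, as experiments suggest, most of them should be zero. The existing analysis establishes neither. The ISE bounds of Kim and Scott and of Yang et al. have a remainder of order $h^{-d}\sqrt{\log n/n}$, which exceeds the variance $1/(nh^d)$ of the unweighted estimator. To our knowledge, no nontrivial bound on the number of nonzero weights is known.

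In this paper we find the exact order of both quantities. *The learned classifier keeps about $(\log n)^{d/2}h^{-d}$ data points, its variance term is this number divided by $n$, and its worst-case squared bias is $h^{\min\{2\beta,5\}}$.* The sparsity bound comes from comparing two Gram determinants. The exponent $5$ comes from the zeros of the density.

Our sparsity results are closest to those of Polyanskiy and Wu (2020). They bound the number of atoms of the one-dimensional Gaussian mixture maximum likelihood estimator by counting zeros of an analytic function, and they ask about higher dimensions, where zeros need not be isolated. Steinwart (2003) uses analyticity to find the limiting fraction of support vectors. Turner et al. (2021) construct small weighted coresets by design. On the side of accuracy, Hall and Turlach (1999) reduce pointwise bias by reweighting, and Rigollet and Tsybakov (2007) aggregate density estimators by empirical ISE. Kruijer et al. (2010) and Shen et al. (2013) approximate smooth densities by Gaussian mixtures to any order, under assumptions that control the derivatives relative to the density. We use their correction-and-truncation construction and find its limit without such assumptions.

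Section 2 defines the classifier. Sections 3 and 4 treat its error and its sparsity, Section 5 gives applications, and Section 6 concludes. All proofs are in the appendix.

## 2 Kernel Density Classification with Learned Weights

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. in $\mathbb R^d\times\{\pm1\}$ with joint density $p_y(x)$. The marginal density is $p=p_++p_-$, and the Bayes decision function is $r=p_+-p_-$. We assume that $p$ is bounded. Density estimation is the case $p_-=0$.

Write $K_h(x)=e^{-|x|^2/(2h^2)}$ and $\varphi_h=(2\pi h^2)^{-d/2}K_h$. Let $\Lambda$ be the probability simplex in $\mathbb R^n$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R^d)$.

**Definition 1.** For $\alpha\in\Lambda$ put
$$r_\alpha=\sum_{i=1}^n\alpha_iY_i\varphi_h(\cdot-X_i),\qquad J(f)=\|f\|^2-\frac2n\sum_{j=1}^nY_jf(X_j).$$
The *learned weights* $\hat\alpha$ minimize $J(r_\alpha)$ over $\Lambda$, and $\hat r=r_{\hat\alpha}$. A point $X_i$ is *active* if $\hat\alpha_i>0$. The number of active points is $\hat N$.

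The minimizer is almost surely unique, because distinct translates of a Gaussian are linearly independent. The function $J(r_\alpha)$ is exactly the part of the ISE bound of Yang et al. (2017, Theorem 2) that depends on $\alpha$. With one class, $\hat r$ is the estimator of Girolami and He.

Throughout,
$$L=\log n,\qquad V=\frac{L^{d/2}}{nh^d},\qquad \mathcal X=[-1,1]^d.$$
The bandwidth is deterministic, and all statements are for sufficiently large $n$. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on $d$ and on the fixed parameters of a statement. They do not depend on $n$, nor on $h$ unless $h$ is declared fixed.

## 3 Integrated Squared Error of the Learned Classifier

The first lemma shows that $\hat r$ competes with every Gaussian mixture whose mixing densities are dominated by the class densities.

**Lemma 1.** Suppose $0\le g_y\le Mp_y$ for $y=\pm1$ and $\int(g_++g_-)=1$. Then
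$$\mathbb E\|\hat r-r\|^2\lesssim\|\varphi_h*(g_+-g_-)-r\|^2+\frac{M}{nh^d}+V.$$

For $\beta>0$, let $\mathcal H(\beta,H)$ be the set of nonnegative functions supported in $\mathcal X$ whose $\beta$-Hölder norm on $\mathbb R^d$ is at most $H$. Put $s=\min\{\beta,5/2\}$.

**Lemma 2.** For $f\in\mathcal H(\beta,H)$ and $h\le1$ there is a function $g$ with
$$0\le g\le2f,\qquad\|\varphi_h*g-f\|\lesssim h^s,\qquad\Big|\int g-\int f\Big|\lesssim h^s.$$
Moreover, $g=f$ on every open set where $f$ is constant.

These lemmas give an upper bound in which both terms are sharp.

**Theorem 1** (*Error of the Learned Classifier*). Let $\beta>0$, and let $H$ be sufficiently large in terms of $\beta$ and $d$. Let $\mathcal R(n,h)$ be the supremum of $\mathbb E\|\hat r-r\|^2$ over distributions with $p_\pm\in\mathcal H(\beta,H)$. For fixed $\eta>0$, uniformly over $h\le1$ with $nh^d\ge n^\eta$,
$$\mathcal R(n,h)\asymp h^{2s}+\frac{(\log n)^{d/2}}{nh^d}.\tag{1}$$
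Furthermore,
$$\inf_{h>0}\mathcal R(n,h)\asymp\Big(\frac{(\log n)^{d/2}}{n}\Big)^{2s/(2s+d)}.\tag{2}$$
The lower bounds hold already with one class.

**Remark 1.** The minimax rate is $n^{-2\beta/(2\beta+d)}$, and uniform weights cannot improve on $n^{-4/(4+d)}$; see Tsybakov (2009) for background. Learned weights are therefore minimax up to a logarithmic factor exactly when $\beta\le5/2$. They are polynomially better than uniform weights for every $\beta>2$, and worse by a logarithmic factor for $\beta\le2$.

**Remark 2.** The gain can be much larger when the density has no zeros. Suppose $p_y=\varphi_\sigma*\mu_y$ for nonnegative measures $\mu_y$, and fix $h<\sigma$. Lemma 1 applies to $g_y=\varphi_{\sqrt{\sigma^2-h^2}}*\mu_y$ and gives error $O((\log n)^{d/2}/n)$. This is the exact minimax rate for Gaussian location mixtures (Kim and Guntuboyina, 2022).

## 4 Sparsity of the Learned Weights

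The partial derivatives of $J(r_\alpha)$ at $\hat\alpha$ are equal at all active indices. Hence there is $b\in[-2,2]$ such that
$$q(X_i)=Y_ib\quad\text{for all active }X_i,\tag{3}$$
where
$$q(x)=2^{-d/2}\sum_j\hat\alpha_jY_jK_{\sqrt2h}(x-X_j)-\frac1n\sum_jY_jK_h(x-X_j).$$
For $d\ge2$ the level sets of $q$ are typically infinite, and they depend on the sample. The next lemma shows that such sets still contain few sample points.

**Lemma 3.** Fix $A,B\ge1$. Suppose $p\le A$ and $h\le1$, and let $U$ be a deterministic closed ball of radius $h\sqrt{BL}$. With probability at least $1-n^{-3}$, every finite sum
$$F=c_0+\sum_{j\ge1}c_jK_{h_j}(\cdot-t_j)\quad\text{with}\quad h_j\ge h,\quad\sum_{j\ge0}|c_j|\le n^B,\quad\max_U|F|\ge n^{-B}$$
vanishes at no more than $CL^{2d+1}$ sample points in $U$.

The sharp power of the logarithm needs a different argument. Equation (3) requires a mixture of wide kernels to reproduce a random sum of narrow kernels at every active point. At $k$ nearby points, the wide kernels can reach only a set of relative volume about $\exp(-ck^{1+1/d})$. This outweighs the $n^k$ choices of points once $k$ is a large multiple of $L^d$.

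Call a cube of side $h\sqrt L$ a *cell*. For fixed $\eta>0$, consider the bandwidths
$$nh^d\ge n^\eta,\qquad h\le n^{-\eta}.\tag{4}$$

**Lemma 4.** Assume $p\le A$ and (4), and put $t=n^{-\eta/2}$. Suppose $p\ge t$ within distance $t/2$ of the center of a given cell. With probability at least $1-n^{-3}$, that cell contains at most $CL^d$ active points.

**Definition 2.** A density $p$ is *regular* if there is $\gamma>0$ such that, as $t\to0$, the set of points within distance $t$ of both $\{p>0\}$ and $\{p<t\}$ has volume $O(t^\gamma)$.

For example, a density supported on a convex body is regular if it is bounded below there by a constant times a power of the distance to the boundary.

**Theorem 2** (*Number of Nonzero Weights*). Let $p\le A$ be supported in $\mathcal X$.

(a) For every $h\le1$, with probability at least $1-1/n$,
$$\hat N\lesssim L^{2d+1}\Big(1+\frac1{h\sqrt L}\Big)^d.$$

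(b) If $p$ is regular and (4) holds, then with probability at least $1-1/n$,
$$\hat N\lesssim(\log n)^{d/2}h^{-d}.$$

(c) Suppose $r\ne0$ is fixed, $\|r(\cdot+z)-r\|\lesssim|z|^\gamma$ for some $\gamma>0$, and (4) holds. Then with probability tending to one,
$$\hat N\gtrsim(\log n)^{d/2}h^{-d}.$$

**Remark 3.** At the bandwidth that attains (2), part (a) gives $\hat N\lesssim n^{d/(2s+d)}L^C$. For $\beta\le5/2$ this has the exponent of the weighted coresets of Turner et al. (2021), and it arises without any selection step.

## 5 Applications

### 5.1 Application to Discriminative Similarity

For a hypothetical labeling $y_1,\dots,y_n$ with any number of classes, put
$$m_i=\sum_{j:y_j=y_i}K_h(X_i-X_j)-\sum_{j:y_j\ne y_i}K_h(X_i-X_j).$$
The objective that Yang et al. (2017) derive from their margin bound is
$$-\sum_i\alpha_im_i+\lambda\sum_{i,j:y_i=y_j}\alpha_i\alpha_jK_h(X_i-X_j),\qquad\alpha\in\Lambda.\tag{5}$$
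It induces the similarity $S_{ij}=2(\alpha_i+\alpha_j-\lambda\alpha_i\alpha_j)K_h(X_i-X_j)$. Since Lemma 3 is uniform over functions, it applies even when the labeling is chosen after seeing the data.

**Theorem 3** (*Sparsity of the Discriminative Similarity*). Fix $h\le1$ and a bounded density $p$ with sub-Gaussian tails. With probability at least $1-1/n$, the following holds for all $\lambda>0$ and all labelings with $\max_im_i\ge2\lambda+1$: the minimizer of (5) has at most $CL^{2d+1}$ nonzero weights in each class.

For the suggested range $\lambda\le2$, a single point with $m_i\ge5$ suffices. If $k$ weights are nonzero, then $S$ vanishes outside $k$ rows and $k$ columns. It therefore has rank at most $2k$ and at most $2kn$ nonzero entries.

### 5.2 Application to Exemplar-Based Clustering

Lashkari and Golland (2007) cluster the data by maximizing $\sum_j\log\sum_i\alpha_iK_h(X_j-X_i)$ over $\alpha\in\Lambda$. The points with nonzero weight are the cluster centers.

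**Theorem 4** (*Number of Exemplars*). Let $h$ and $p$ be as in Theorem 3. With probability at least $1-1/n$, this estimator has at most $CL^{2d+1}$ centers.

This is a version of the theorem of Polyanskiy and Wu in every dimension, for centers restricted to the data. It does not settle their question for unrestricted centers.

## 6 Conclusions

Learning the weights of a Gaussian kernel density classifier raises the usable smoothness from $2$ to exactly $5/2$. Under the conditions of Theorem 2(b) and (c), it leaves $\Theta((\log n)^{d/2}h^{-d})$ nonzero weights. We do not claim that the exponent $2d+1$ in the more general bounds is optimal. Theorem 3 concerns hard labelings and does not cover the relaxations of (5) with real-valued labels.

## 7 Appendix

### 7.1 Proof of Lemma 1

Let $W=\frac1n\sum_jY_j\delta_{X_j}-r\,dx$ and $W(f)=\int f\,dW$. Then
$$J(f)=\|f-r\|^2-2W(f)-\|r\|^2.\tag{6}$$

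*The noise.* The Fourier transform of $W$ satisfies $\mathbb E|\mathcal FW(\xi)|^2\le1/n$. Put $\Xi_0=\sqrt{2L}/h$ and
$$Z^2=(2\pi)^{-d}\int_{|\xi|\le\Xi_0}|\mathcal FW|^2,\qquad Z'=2(2\pi)^{-d}\int_{|\xi|>\Xi_0}e^{-h^2|\xi|^2/2}|\mathcal FW|.$$
In the second integral, $e^{-h^2|\xi|^2/2}\le n^{-1/2}e^{-h^2|\xi|^2/4}$. Fourier inversion and Cauchy–Schwarz therefore give, for all signed measures $\nu$ of total variation at most $2$,
$$|W(\varphi_h*\nu)|\le Z\|\varphi_h*\nu\|+Z',\qquad\mathbb EZ^2\lesssim V,\qquad\mathbb EZ'\lesssim\frac1{nh^d}.\tag{7}$$

*A feasible competitor.* The variables $w_i=g_{Y_i}(X_i)/p_{Y_i}(X_i)$ lie in $[0,M]$ and have mean $1$. Let $\bar w$ be their average, and put $\alpha_i=w_i/(n\bar w)$, with $\alpha$ uniform if $\bar w=0$. Let $g=g_+-g_-$.

The function $\bar wr_\alpha$ is an average of $n$ i.i.d. functions with mean $\varphi_h*g$ and second moment at most $M\|\varphi_h\|^2$. Also $\|r_\alpha\|\le\|\varphi_h\|$ and $\mathbb E(1-\bar w)^2\le M/n$. Hence
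$$\mathbb E\|r_\alpha-\varphi_h*g\|^2\le\frac{4M\|\varphi_h\|^2}{n}\lesssim\frac M{nh^d}.\tag{8}$$

Since $J(\hat r)\le J(r_\alpha)$, equations (6) and (7) give
$$\|\hat r-r\|^2\le\|r_\alpha-r\|^2+2Z\big(\|\hat r-r\|+\|r_\alpha-r\|\big)+2Z'.$$
Thus $\|\hat r-r\|^2\lesssim\|r_\alpha-r\|^2+Z^2+Z'$. Taking expectations proves the lemma. ∎

### 7.2 Proof of Lemma 2

For $\beta\le2$, take $g=f$ and use the usual kernel bias bound. By inclusion of Hölder classes, it remains to treat $2<\beta\le5/2$.

Put $g_0=f-\frac{h^2}2\Delta f$, so that $\int g_0=\int f$. Taylor's formula and compact support give
$$\Big\|\varphi_h*f-f-\frac{h^2}2\Delta f\Big\|\lesssim h^\beta,\qquad\|\varphi_h*\Delta f-\Delta f\|\lesssim h^{\beta-2}.$$
Hence $\|\varphi_h*g_0-f\|\lesssim h^\beta$. Let $g$ be $g_0$ clipped to $[0,2f]$. Then
$$|g-g_0|\le h^2|\Delta f|\,\mathbf 1\{f\le h^2|\Delta f|\},$$
and it suffices to prove $\|g-g_0\|\lesssim h^\beta$.

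We use a standard sublevel estimate (see Carbery et al., 1999): if $F\in C^2$ and $|F''|\ge\lambda$ on an interval, then $\{|F|\le t\}$ has length at most $C\sqrt{t/\lambda}$ there. Indeed, a set of length $m$ contains three points at mutual distances at least $m/3$. The second divided difference at these points has modulus at least $\lambda/2$ and at most $Ct/m^2$.

Let $H'$ bound the $(\beta-2)$-Hölder constant of $\nabla^2f$ in operator norm. For $\lambda\in2^{\mathbb Z}$ put
$$S_\lambda=\{\lambda\le|\nabla^2f|_{\rm op}<2\lambda\},\qquad\delta=(\lambda/2H')^{1/(\beta-2)}.$$
Cover $S_\lambda$ by the balls of radius $\delta$ centered at a maximal $\delta$-separated subset. These balls have bounded overlap and lie in $\{\lambda/2\le|\nabla^2f|_{\rm op}\le3\lambda\}\subset\mathcal X$. Their total volume, summed over all $\lambda$, is therefore bounded.

For each ball there is a unit vector $v$, an eigenvector of the Hessian at its center, with $|\partial_v^2f|\ge\lambda/2$ throughout the ball. On every chord parallel to $v$, the set $\{f\le3dh^2\lambda\}$ has length $O(h)$. So the fraction of the ball on which $g\ne g_0$ is at most
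$$C\min\{1,h/\delta\}\le C(h/\delta)^{2\beta-4},$$
where we used $0<2\beta-4\le1$. The average of $(g-g_0)^2$ on the ball is then at most $Ch^4\lambda^2(h/\delta)^{2\beta-4}\lesssim h^{2\beta}$. Summing over the balls completes the proof. ∎

### 7.3 Proof of Theorem 1

*Upper bound.* Apply Lemma 2 to $p_+$ and $p_-$, and divide the resulting functions by their total mass $1+O(h^s)$. For small $h$, Lemma 1 applies with $M=4$ and gives the upper bound in (1). For $h$ bounded below, it follows from $\|\hat r\|\le\|\varphi_h\|$.

For the lower bounds, take one class. Let $0\le\chi_1\le1$ be smooth, equal to $1$ on $[-\frac14,\frac14]^d$, and supported in $[-\frac12,\frac12]^d$. In Steps 1 and 3 we specify $p$ on the latter cube and put the remaining mass in a multiple of a fixed smooth bump on $[\frac12,1]^d$.

*Step 1: bias.* Let $v$ be the first coordinate vector. Since $\varphi_h(x)^2=e\,\varphi_h(x-hv)\varphi_h(x+hv)$, Cauchy–Schwarz shows that every $f=\varphi_h*\mu$ with $\mu\ge0$ satisfies
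$$f(x)^2\le e\,f(x-hv)f(x+hv).\tag{9}$$

Let $h\le1/20$ and $4h\le\delta\le1$, and take $p=\delta^\beta\sin^2(x_1/\delta)\chi_1$. Its Hölder norm is bounded uniformly in $\delta$. Put $a=\delta^{\beta-2}h^2$.

There are at least $c/\delta$ zeros $z\in\pi\delta\mathbb Z\cap[-\frac18,\frac18]$. Suppose $x_1-h\in[z,z+h/10]$ and the other coordinates of $x$ lie in $[-\frac14,\frac14]$. Then
$$p(x-hv)\le0.01a,\qquad p(x)\ge0.97a,\qquad p(x+hv)\le4.41a.$$
By (9), $|f-p|\ge0.01a$ at one of these three points. Integrating over $x$ gives
$$\|f-p\|^2\gtrsim a^2h/\delta=\delta^{2\beta-5}h^5.$$
Taking $\delta=4h$ or $\delta=1$ yields $\mathcal R(n,h)\gtrsim h^{2s}$. For $h>1/20$ we get $\mathcal R(n,h)\gtrsim1$, since every mixture at bandwidth $h$ is also a mixture at bandwidth $1/20$.

*Step 2: variance.* Assume $nh^d\ge n^\eta$. By Step 1 we may assume $h^{2s}\le\varepsilon V$ for a small constant $\varepsilon$. Then $h\le n^{-\eta/10}$. With $\kappa=\eta/20$ we have $n^\kappa\le h^{-1/2}$ and $n^{2\kappa}V\to0$.

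Fix a smooth density $p$, supported in $\mathcal X$, that equals a constant $a>0$ on $[-\frac23,\frac23]^d$. Let $\chi$ be the indicator of $[-\frac12,\frac12]^d$. We construct a feasible function that fits the noise up to frequency $\Xi=\sqrt{\kappa L}/h$.

Take a smooth even function $0\le\psi\le1$, supported in the unit ball, with $\psi(0)=1$. Define $G$ and $\Psi=\varphi_h*G$ by
$$\mathcal FG(\xi)=\psi(\xi/\Xi)e^{h^2|\xi|^2/2},\qquad\mathcal F\Psi(\xi)=\psi(\xi/\Xi).\tag{10}$$
Then
$$|\mathcal FG|\le n^{\kappa/2},\quad\|G\|^2\lesssim n^{1+\kappa}V,\quad\|G\|_\infty\lesssim n^{1+\kappa/2}V,\quad\Psi(0)\asymp\|\Psi\|^2\asymp nV.$$

Put $W'=\frac1n\sum_{j\le n/2}(\delta_{X_j}-p\,dx)$ and $U=G*W'$. The moment formulas for independent sums give, uniformly in $x$,
$$\mathbb EU(x)^2\lesssim n^\kappa V,\qquad\mathbb EU(x)^4\lesssim n^{2\kappa}V^2,\qquad\mathbb E\Big(\int\chi U\Big)^2\lesssim n^{\kappa-1}.$$
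Let $\tilde U$ be $U$ clipped to $[-a/4,a/4]$, and put $u=\chi\cdot(\tilde U-\int\chi\tilde U)$. Then $|u|\le a/2$ and $\int u=0$. Since $(U-\tilde U)^2\lesssim U^4$, we also have $\mathbb E\|u-\chi U\|^2=o(V)$.

We claim that
$$\mathbb E\|\varphi_h*u\|^2\lesssim V,\qquad\mathbb EW(\varphi_h*u)\gtrsim V.\tag{11}$$
Because $\mathbb E\|\varphi_h*W\|^2\lesssim1/(nh^d)$, it suffices to prove both statements with $\chi U$ in place of $u$.

For the first, $\mathbb E\|\Psi*W'\|^2\lesssim V$, and Jensen's inequality gives
$$\mathbb E\|\varphi_h*(\chi U)-\chi\cdot(\Psi*W')\|^2\lesssim n^\kappa V\int\varphi_h(z)\|\chi(\cdot-z)-\chi\|^2dz\lesssim hn^\kappa V=o(V).$$
For the second,
$$\mathbb EW(\varphi_h*(\chi U))=\frac{\lfloor n/2\rfloor}{n^2}\int\chi\cdot\big[(G\varphi_h)*p-(G*p)(\varphi_h*p)\big].$$
The first term in the bracket contributes $a\Psi(0)+O(\|G\|_\infty e^{-c/h^2})\asymp nV$ to the integral. The second contributes $O(n^{\kappa/2})=o(nV)$. This proves (11).

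Let $g^0\le4p$ be the normalized density from the upper bound, and put $f^0=\varphi_h*g^0$. Then $g^0\ge a/2$ where $\chi=1$, and $\|f^0-p\|^2\lesssim\varepsilon V$. For $0<t\le1$, the function $g=g^0+tu$ is a probability density bounded by $5p$.

Apply (8) to the second half of the sample, conditionally on the first half. It gives a feasible $f=r_\alpha$ with $\mathbb E\|f-\varphi_h*g\|^2\lesssim1/(nh^d)=o(V)$. From $J(\hat r)\le J(f)$, (6) and (7),
$$2W(f-f^0)\le\|f-p\|^2+2Z\|\hat r-f^0\|+2Z'.$$
Taking expectations and using (7) and (11), we obtain
$$ctV-o(V)\le C(t^2+\varepsilon)V+C\sqrt V\big(\mathbb E\|\hat r-p\|^2+\varepsilon V\big)^{1/2}.$$
Choosing first $t$ and then $\varepsilon$ small gives $\mathbb E\|\hat r-p\|^2\gtrsim V$. This proves (1).

*Step 3: very small bandwidths.* Fix $0<\eta<s/(2s+d)$ and suppose $nh^d<n^\eta$. Take $p=a\chi_1$ with $a=\min\{1,1/(nh^d)\}$.

The average of $\varphi_h$ over the $2d$ points obtained by shifting one coordinate of $z$ by $\pm h$ equals
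$$\varphi_h(z)\,e^{-1/2}\,\frac1d\sum_l\cosh(z_l/h).$$
This is at least $2\varphi_h(z)$ when $|z|\ge C_0h$, for a suitable $C_0$.

For $x\in[-\frac18,\frac18]^d$, with probability bounded below there is no sample point within $C_0h$ of $x$. On that event, the average of $\hat r$ over the $2d$ shifts of $x$ is at least $2\hat r(x)$. So $|\hat r-p|\ge a/4$ at $x$ or at one of its shifts. Integrating gives $\mathcal R(n,h)\gtrsim a^2\ge n^{-2\eta}$, which exceeds the rate in (2).

Step 1 covers $h>1$. Minimizing (1) over the remaining bandwidths proves (2). ∎

### 7.4 Proof of Lemma 3

We use two published results.

*Cartan's estimate* (Levin, 1964, Chapter I, Theorem 11). Let $f$ be holomorphic on $|\zeta|\le2eR$, with $f(0)=1$ and $|f|\le M$, and let $0<\tau<1$. On $|\zeta|\le R$, outside discs whose radii sum to at most $4\tau R$,
$$\log|f|\ge-\Big(2+\log\frac{3e}{2\tau}\Big)\log M.$$

*Relative deviations* (Boucheron et al., 2005, Theorem 5.1). Consider a class of sets with shatter coefficient $\mathbb S$ on $2n$ points. With probability at least $1-\varepsilon$, every set $S$ in the class satisfies
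$$P_nS-PS\le2\sqrt{P_nS\,\log(4\mathbb S/\varepsilon)/n}.$$
Consequently, $nP_nS\le2nPS+4\log(4\mathbb S/\varepsilon)$.

Rescale $U$ to the unit ball. Each admissible $F$ is entire and satisfies $|F(z)|\le n^{73B}$ for $z\in\mathbb C^d$ with $|z|\le12$. Let $x^*$ maximize $|F|$ on $U$.

Apply Cartan's estimate to $F/F(x^*)$ on each line through $x^*$, with $R=2$ and $\tau=n^{-2}$. Integrating in polar coordinates shows that $\{x\in U:|F(x)|\le\delta\}$ has volume $O(n^{-2})$, where $\delta=e^{-CL^2}$. The rescaled density is $O(L^{d/2})$, so this set has probability at most $1/n$.

By Cauchy's estimates on lines through the origin, the Taylor polynomial $T$ of $F$ of some degree $D=O(L^2)$ satisfies $|F-T|\le\delta/2$ on $U$. The zeros of $F$ in $U$ therefore lie in $S=\{x\in U:|T(x)|\le\delta/2\}$, and $PS\le1/n$.

The sets of this form, over all polynomials of degree at most $D$, have $\log\mathbb S\lesssim D^dL$ by Sauer's lemma. The relative deviation bound with $\varepsilon=n^{-3}$ gives $nP_nS\lesssim L^{2d+1}$ for all admissible $F$ simultaneously. ∎

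### 7.5 Proof of Lemma 4

Move the center of the cell to the origin and divide all coordinates by $h$. The density remains at most $A$, and the cell lies in the ball of radius $\rho=\sqrt{dL}$. Let $k=\lceil(C_1L)^d\rceil\ge\rho$, with $C_1$ to be chosen.

Fix a set $T$ of $k$ indices. Condition on their labels being equal and on their locations being distinct points $x_1,\dots,x_k$ in the cell. We bound the conditional probability that all of them are active.

Let $v_i(z)=e^{-|z-x_i|^2/2}$, and let $E\subset L^2(\mathbb R^d)$ be their span. Let $\mathbf e=(e_1,\dots,e_k)$ be the Gram–Schmidt basis of $E$, and put
$$\mathbf S=\sum_{j\notin T}Y_j\,\mathbf e(X_j)\in\mathbb R^k.$$

*Step 1: activity forces $\mathbf S$ into a small set.* The function $e^{-|x|^2/4}$ is a constant times the convolution of $e^{-|x|^2/3}$ and $e^{-|x|^2}$. A constant function is also the convolution of $e^{-|x|^2/3}$ with a constant. So if all points of $T$ are active, (3) gives a function $u$ with $\|u\|_\infty\le C$ such that
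$$\sum_{j=1}^nY_jv_i(X_j)=n\int e^{-|x_i-z|^2/3}u(z)\,dz=n\langle w_i,ue^{-|\cdot|^2/18}\rangle,\qquad1\le i\le k,$$
where $w_i(z)=e^{-|x_i-z|^2/3+|z|^2/18}$.

The vector on the right lies in a fixed ellipsoid of volume at most $(Cn)^k\det(\langle w_i,w_j\rangle)^{1/2}$. Passing from the basis $(v_i)$ to $(e_i)$ divides volumes by $\det(\langle v_i,v_j\rangle)^{1/2}$. Gaussian integration gives
$$\langle w_i,w_j\rangle=Ce^{-\frac2{15}(|x_i|^2+|x_j|^2)}e^{\frac25x_i\cdot x_j},\qquad\langle v_i,v_j\rangle=\pi^{d/2}e^{-\frac14(|x_i|^2+|x_j|^2)}e^{\frac12x_i\cdot x_j}.$$

Put $D(\tau)=\det(e^{\tau x_i\cdot x_j})$. By the Cauchy–Binet formula,
$$D(\tau)=\sum_\Gamma\tau^{\sum_{\gamma\in\Gamma}|\gamma|}\,\frac{\det(x_i^\gamma)_{i\le k,\gamma\in\Gamma}^2}{\prod_{\gamma\in\Gamma}\gamma!},$$
where $\Gamma$ ranges over sets of $k$ multi-indices. At most $m^d$ multi-indices have degree below $m$. Taking $m=\lfloor(k/2)^{1/d}\rfloor$ shows that every exponent of $\tau$ is at least $ck^{1+1/d}$. This degree count is the one used in the determinant method of Bombieri and Pila (1989).

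All coefficients are nonnegative, so $D(2/5)\le(4/5)^{ck^{1+1/d}}D(1/2)$. Activity therefore implies $\mathbf S\in\mathcal E$, where the ellipsoid $\mathcal E$ depends only on the points and labels in $T$ and
$$\operatorname{vol}\mathcal E\le(Cn)^ke^{k\rho^2/4}\exp(-ck^{1+1/d}).\tag{12}$$

*Step 2: functions in $E$ are localized and smooth.* We show that there is $R\le(Ck)^C$ such that every $f\in E$ with $\|f\|=1$ satisfies
$$\sup_z|\nabla^2f(z)|_{\rm op}\le R,\qquad\max_{|z|\le R}|\partial_1f(z)|\ge1/R.\tag{13}$$
No separation of the points $x_i$ is needed.

Let $a_l=z_l+\partial_l$, with adjoint $a_l^*=z_l-\partial_l$. Then $a_la_l^*-a_l^*a_l=2$, and operators with different indices commute. Since $a_lv_i=x_{il}v_i$, the space $E$ is invariant under $a_l$. The matrix $M_{ij}=\langle a_le_j,e_i\rangle$ is upper triangular with diagonal $(x_{il})_i$. Moreover,
$$\sum_jM_{ij}^2\le\|a_l^*e_i\|^2=\|a_le_i\|^2+2=\sum_jM_{ji}^2+2.$$
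Summing over $i\le m$ gives $\sum_{i\le m<j}M_{ij}^2\le2m$. Summing over $m<k$ then gives $\sum_{i<j}M_{ij}^2\le k^2$. Thus $a_l$ has norm at most $\rho+k\le2k$ on $E$.

Write $z_l$ and $\partial_l$ in terms of $a_l$ and $a_l^*$. By the commutation relations, $\|z^\gamma\partial^{\gamma'}f\|^2$ is a fixed linear combination of terms $\langle a^\mu f,a^\nu f\rangle$ with $|\mu|+|\nu|\le2(|\gamma|+|\gamma'|)$. Hence
$$\|z^\gamma\partial^{\gamma'}f\|\le C_{\gamma,\gamma'}k^{|\gamma|+|\gamma'|}.$$
Sobolev embedding gives the first bound in (13).

Next, $1=-2\int z_1f\,\partial_1f$ implies $\|\partial_1f\|\ge c/k$, while $\||z|\partial_1f\|\le Ck^2$. So at least half of $\int(\partial_1f)^2$ comes from $|z|\le Ck^3$. This gives the second bound in (13).

*Step 3: $\mathbf S$ is unlikely to lie in a small set.* Choose $z_1,\dots,z_k$ in the ball of radius $R$ to maximize the absolute determinant of the matrix $\mathbf M$ with columns $\partial_1\mathbf e(z_j)$. By (13), this determinant is nonzero.

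By Cramer's rule, each $\partial_1\mathbf e(z)$ with $|z|\le R$ is a combination of the columns with coefficients in $[-1,1]$. So (13) gives $\|\mathbf M^\top\theta\|_1\ge1/R$ for every unit vector $\theta$. The least singular value of $\mathbf M$ is therefore at least $1/(Rk)$.

Let $Q_j$ be the cube of side $1/(dR^2k^2)$ centered at $z_j$. By (13), moving each $z_j$ within $Q_j$ changes $\mathbf M$ by at most $1/(2Rk)$ in operator norm. In particular, the cubes are disjoint.

For $\zeta_j\in Q_j$, fix signs $y_j$ and all but the first coordinate of each $\zeta_j$. The map from the $k$ first coordinates to $\sum_jy_j\mathbf e(\zeta_j)$ is then injective, with a $2Rk$-Lipschitz inverse. The preimage of any translate of $\mathcal E$ has volume at most $(2Rk)^k\operatorname{vol}\mathcal E$.

Take a union bound over the indices and labels of one sample point in each cube, and integrate out the other variables. This gives
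$$\Pr\{\text{each }Q_j\text{ contains a point with index outside }T,\ \mathbf S\in\mathcal E\}\le(2nA)^k(2Rk)^k\operatorname{vol}\mathcal E.$$

Both $k$ and $R$ are polylogarithmic in $n$. By (4), the cubes lie in the region where the rescaled density is at least $th^d\ge n^{\eta/2-1}$. So the probability that some cube contains no such point is at most $\exp(-n^{\eta/3})$.

*Conclusion.* Combine Step 3 with (12) and sum over the at most $n^k$ sets $T$. The probability that the cell contains $k$ active points of one class is at most
$$\exp(CkL-ck^{1+1/d})+n^k\exp(-n^{\eta/3}).$$
Once $Rk\le n$, the constants here do not depend on $C_1$. For large $C_1$ the bound is at most $n^{-3}$, and otherwise the cell contains fewer than $2k$ active points. ∎

### 7.6 Proof of Theorem 2

*(a)* The claim is trivial if $nh^d<1$. Otherwise, cover $\mathcal X$ by a grid of $O((1+1/(h\sqrt L))^d)=O(n)$ cells. To apply Lemma 3, we show that the functions $q\pm b$ are not too small near an occupied cell.

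Center and rescale a cell as in Section 7.5. Put $\omega^2=12(d+7)L$ and $\theta(x)=e^{-|x|^2/2+i\omega x_1}$. Gaussian integration gives
$$\int(q\pm b)\theta=-\frac{\pi^{d/2}}ne^{-\omega^2/4}\Sigma+O(e^{-\omega^2/3}),\qquad\Sigma=\sum_jY_je^{-|X_j|^2/4+i\omega X_{j1}/2}.$$

If $X_j$ lies in the cell, its term in $\Sigma$ has modulus at least $n^{-d/16}$. Given the other points, the event $|\Sigma|\le n^{-d-5}$ confines the argument of that term to an arc of length $O(n^{d/16-d-5})$. For each label, this confines $X_j$ to a comparable fraction of the cell. A union bound over $j$ gives
$$\Pr\{\text{the cell is occupied and }|\Sigma|\le n^{-d-5}\}\le n^{-3}.$$

Outside this event, an occupied cell has $|\int(q\pm b)\theta|\ge n^{-C}$, because $e^{-\omega^2/12}=n^{-d-7}$. We also have $|q\pm b|\le4$ everywhere and $\int_{|x|^2>BL}|\theta|\lesssim n^{-B/4}$. For large $B=B(d)$, it follows that
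$$\max_{|x|^2\le BL}|q\pm b|\ge n^{-B}.$$
By (3) and Lemma 3, the cell contains $O(L^{2d+1})$ active points, except with probability $2n^{-3}$. Summing over the cells proves (a).

*(b)* Let $t=n^{-\eta/2}$. The cells satisfying the hypothesis of Lemma 4 contain in total
$$O\big(L^d(h\sqrt L)^{-d}\big)=O(L^{d/2}h^{-d})$$
active points. Every other cell meeting $\{p>0\}$ lies in the set of Definition 2. There are $O(t^\gamma h^{-d})$ such cells, and by the proof of (a) they contain $O(t^\gamma L^{2d+1}h^{-d})=o(h^{-d})$ active points. The total failure probability is $O(n^{-2})$.

*(c)* Lemma 1 with $g_y=p_y$ gives, for some fixed $\kappa>0$,
$$\mathbb E\|\hat r-\varphi_h*r\|^2\lesssim h^{2\gamma}+V\le n^{-2\kappa}.$$
Define $\Xi$, $G$ and $\Psi$ as in (10) with this $\kappa$, and put $\hat\mu=\sum_i\hat\alpha_iY_i\delta_{X_i}$. Then
$$\Psi*\hat\mu-\Psi*r=G*(\hat r-\varphi_h*r),$$
and the expected squared norm of this function is $O(n^{-\kappa})$. Since $\Psi*r\to r$ in $L^2$, we have $\Psi*\hat\mu\to r$ in $L^1(\mathcal X)$ in probability.

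Choose a constant $C_0$ with $\int_{|x|>C_0/\Xi}|\Psi|\le\|r\|_1/4$. Let $\mathcal B$ be the union of the balls of radius $C_0/\Xi$ around the active points. Since $\hat\mu$ has total variation $1$,
$$\int_{\mathcal B^c}|\Psi*\hat\mu|\le\|r\|_1/4.$$
Thus $\int_{\mathcal B}|r|\ge\|r\|_1/2$ with probability tending to one. As $|r|\le A$, this forces $\operatorname{vol}\mathcal B\gtrsim1$. Hence $\hat N\gtrsim\Xi^d\asymp L^{d/2}h^{-d}$. ∎

### 7.7 Proof of Theorems 3 and 4

With probability at least $1-n^{-2}$, all sample points have norm $O(\sqrt L)$. Let $U$ be the centered ball of radius $h\sqrt{BL}$. Since $h$ is fixed, we can choose $B\ge2$ so that on this event $U$ contains the sample and $K_h(x-X_j)\le n^{-2}$ for all $x\in\partial U$ and all $j$.

Consider any function
$$F=c_0+\sum_jc_jK_h(\cdot-X_j),\qquad1\le|c_0|\le2n,\qquad\sum_{j\ge1}|c_j|\le2n.\tag{14}$$
It satisfies $|F|\ge1/2$ on $\partial U$. By Lemma 3, with probability at least $1-1/n$, every such function vanishes at only $O(L^{2d+1})$ sample points.

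For Theorem 3, the $i$th partial derivative of (5) is $F_{y_i}(X_i)$, where
$$F_y=\sum_{j:y_j=y}(2\lambda\alpha_j-1)K_h(\cdot-X_j)+\sum_{j:y_j\ne y}K_h(\cdot-X_j).$$
At the minimizer, every index with $\alpha_i>0$ attains the smallest partial derivative $\mu$. We have $\mu\le2\lambda-\max_im_i\le-1$. Also $2\lambda\le\max_im_i\le n$, so the coefficients of $F_y$ have absolute sum at most $2n$, and $|\mu|\le2n$. The points of class $y$ with nonzero weight are therefore zeros of $F_y-\mu$, which has the form (14).

For Theorem 4, let $f_j=\sum_i\alpha_iK_h(X_j-X_i)$ at the maximizer, and put
$$F=-1+\sum_j\frac{K_h(\cdot-X_j)}{nf_j}.$$
The optimality conditions say that $F(X_i)\le0$ for all $i$, with equality when $\alpha_i>0$. The inequality at $X_j$ gives $1/(nf_j)\le1$. So $F$ has the form (14), and every center is a zero of $F$. ∎
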